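\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Strong Approximation of the Bulk Spectrum]{Strong Approximation of the Bulk Spectrum \\ of Sample Covariance Matrices: \\ The Case of Arbitrary Bounded Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study real and complex sample covariance matrices built from $n\times m$ data matrices with i.i.d.\ bounded entries, where $m/n$ stays away from $0$ and $1$ and complex entries have i.i.d.\ real and imaginary parts. No smoothness is assumed, so the entries may be random signs. We couple the spectrum with that of a Wishart matrix so that, with probability tending to one, all eigenvalues in the bulk agree simultaneously up to $O((\log n)^{-1/2})$ mean spacings, after an explicit correction. This correction depends on the entry distribution only through its fourth cumulant. For the sequence of all bulk gaps no correction is needed.
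\end{abstract}

\maketitle

\section{Introduction}

\textsc{K\"osters} \cite{Ko} determined the asymptotics of the second-order correlation function of the characteristic polynomial of a non-square sample covariance matrix. His result needs no regularity of the entry distribution, and this distribution enters the limit only through a factor $\exp(b^*)$, where $b^*$ is the fourth cumulant. \textsc{Shcherbina} \cite{Sh} found the same structure for higher correlations in the complex case. Such results were offered as evidence for the universality of the eigenvalues themselves.

In this paper we prove that, for bounded entries, both features hold for the \emph{joint law of all zeros of the characteristic polynomial in the bulk}, at a resolution finer than their spacing. Let $Q$ be a distribution on $\rr$ with bounded support, mean $0$, variance $1$ and fourth moment $b$.

\medskip
\textbf{Real Sample Covariance Matrices} ($\beta=1$). Here $X$ is the $n\times m$ matrix whose entries $x_{ij}$ are independent with distribution $Q$.

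\medskip
\textbf{Complex Sample Covariance Matrices} ($\beta=2$). Here $X$ has the entries $(x_{ij1}+ix_{ij2})/\sqrt2$, where the $x_{ij1},x_{ij2}$ are independent with distribution $Q$.

\medskip
In both cases we call the $\beta nm$ real variables $x_a$ the \emph{coordinates} of $X$. We write $\lambda_1\le\dots\le\lambda_m$ for the eigenvalues of $Z:=X^*X/n$ and call this vector the spectrum associated with $Q$. In our normalization the constant of \cite{Ko} is
\[
b^*:=(b-3)/\beta .
\]

Universality of the local bulk statistics of $Z$ is known from the work of \textsc{Ben Arous} and \textsc{P\'ech\'e} \cite{BP}, \textsc{Tao} and \textsc{Vu} \cite{TV1}, \textsc{Erd\H{o}s, Schlein, Yau} and \textsc{Yin} \cite{ESYY}, and \textsc{Pillai} and \textsc{Yin} \cite{PY}. These theorems concern a bounded number of eigenvalues at a time, or at most a small power of $n$. On the global scale the fourth cumulant is visible, in linear statistics (\textsc{Lytova} and \textsc{Pastur} \cite{LP}) and, for Wigner matrices, in the mean positions of the eigenvalues (\textsc{Tao} and \textsc{Vu} \cite{TV2}).

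The closest earlier results on statistics which involve all bulk eigenvalues at the microscopic scale concern Wigner matrices. For matrices with a Gaussian component, \textsc{Bourgade, Erd\H{o}s, Yau} and \textsc{Yin} \cite{BEYY}, \textsc{Landon, Sosoe} and \textsc{Yau} \cite{LSY}, and \textsc{Bourgade} \cite{Bo} couple the eigenvalues with Gaussian ones up to a random mesoscopic displacement. \textsc{Bourgade, Lopatto} and \textsc{Zeitouni} \cite{BLZ} use this to study the maximum of the characteristic polynomial, to leading order in general and to order one in the presence of a Gaussian component. For discrete entries the Gaussian component has been removed one statistic at a time, for instance for the largest gaps by \textsc{Landon, Lopatto} and \textsc{Marcinek} \cite{LLM}, who exploit the special form of a maximum. We are not aware of an earlier coupling of the whole bulk with a Gaussian ensemble, below the scale of the spacing, for any discrete $Q$.

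We assume throughout that $\gamma:=m/n\in[\gamma_0,1-\gamma_0]$ for a fixed $\gamma_0>0$. Let
\[
\varrho(\xi):=\frac{\sqrt{(\xi-\xi_*)(\xi^*-\xi)}}{2\pi\gamma\xi},\qquad \xi_*:=(1-\sqrt\gamma)^2\le\xi\le\xi^*:=(1+\sqrt\gamma)^2,
\]
be the Mar\v{c}enko--Pastur density, and define $\xi_k$ by $\int_{\xi_*}^{\xi_k}\varrho=k/m$. Fix $\kappa\in(0,\frac12)$ and let $B:=\{k:\kappa m\le k\le(1-\kappa)m\}$. Let $\nu_1\le\dots\le\nu_m$ be the Wishart spectrum, that is, the spectrum associated with $N(0,1)$, and let
\[
\mu_k:=m\nu_k/(\nu_1+\dots+\nu_m).
\]

\begin{theorem}\label{main}
Let $Q$ be bounded, with mean $0$ and variance $1$, and let $\beta\in\{1,2\}$. Let $\zeta$ be a centered normal variable with variance $\gamma(b^*+2/\beta)$, independent of $\nu$. There are constants $C,c>0$, depending only on $Q,\gamma_0,\kappa$, and a coupling of $\lambda$ with $(\nu,\zeta)$ such that, with probability at least $1-Cn^{-c}$,
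\begin{equation}\label{mainF}
\max_{k\in B}\Big|\lambda_k-\mu_k-\frac{\xi_k}{m}\Big(\zeta+\frac{b^*}{2}(\xi_k-1-\gamma)\Big)\Big|\le\frac{C}{n\sqrt{\log n}} .
\end{equation}
\end{theorem}

For real random signs we have $b^*=-2$ and $\zeta=0$. Every bulk eigenvalue is then $\mu_k-\xi_k(\xi_k-1-\gamma)/m+o(1/n)$. In general we obtain a four moment theorem for arbitrary Lipschitz functions of the whole bulk, in which the third moments need not agree.

\begin{corollary}\label{cor1}
Let $Q,\tilde Q$ be as in Theorem \ref{main}, with equal fourth moments and associated spectra $\lambda,\tilde\lambda$. If $F:\rr^m\to[0,1]$ satisfies $|F(x)-F(y)|\le\Lambda n\max_{k\in B}|x_k-y_k|$, then
\[
|\ee F(\lambda)-\ee F(\tilde\lambda)|\le C\Lambda(\log n)^{-1/2}+Cn^{-c}.
\]
\end{corollary}

\begin{corollary}\label{cor2}
In the coupling of Theorem \ref{main}, with probability $1-O(n^{-c})$,
\[
\max_{k,k+1\in B}\big|(\lambda_{k+1}-\lambda_k)-(\nu_{k+1}-\nu_k)\big|\le\frac{C}{n\sqrt{\log n}} .
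\]
Moreover, $\max_{k\in B}m\varrho(\xi_k)|\lambda_k-\xi_k|-\max_{k\in B}m\varrho(\xi_k)|\nu_k-\xi_k|$ is tight.
\end{corollary}

For discrete $Q$ the laws of $\lambda$ and $\nu$ are mutually singular, so some error in \eqref{mainF} is unavoidable. We do not claim that our rate is optimal, and we do not treat the edges of the spectrum or unbounded entries.

Let us explain the main difficulty. Changing one entry of $X$ moves each bulk eigenvalue by about $n^{-1/2}$ spacings, and hence moves the spectrum by a vector of Euclidean length about one. If a general function of order $n$ variables is smoothed on the scale $\delta$, each further derivative along such a vector costs a factor $1/\delta$. For $\delta<1$ the usual replacement method therefore gains nothing from matching more moments.

We overcome this by summing over the position of the replaced entry \emph{before} taking absolute values. The displacement vectors of different entries turn out to be almost orthogonal. The likelihood ratios which they induce on an auxiliary noise have moments of size $\exp(C/\delta^2)$, but their sum exhibits cancellation by a power of $n$. This allows $\delta\asymp(\log n)^{-1/2}$.

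Section 2 is devoted to the proof of Theorem \ref{main} and its corollaries. It relies on estimates for resolvents and for Dyson Brownian motion, which are supplied in Sections 3 and 4.

\section{The Proof of Theorem \ref{main}}

We call a random matrix \emph{admissible} if its coordinates are independent with mean $0$ and variance $1$, and each of their absolute moments is bounded uniformly in $n$. An event is \emph{overwhelming} if its complement has probability $O(n^{-p})$ for every $p$. We write $U\prec V$ or $U=O_\prec(V)$ if $\{|U|\le n^\eps V\}$ is overwhelming for every $\eps>0$, uniformly in the parameters present. The variables whose expectations we take have moments of at most polynomial growth, so such bounds pass to expectations. Constants may depend on $Q,\gamma_0,\kappa$ and on fixed exponents, and $n$ is always large. Lipschitz constants refer to the maximum norm. Couplings are combined, and lifted to the underlying matrices, by the gluing lemma.

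Put $\partial_a:=\partial/\partial x_a$ and
\[
L(z):=\sum_k\log(\lambda_k-z),\qquad q(z):=-1-z\int\frac{\varrho(\xi)\,d\xi}{\xi-z}\qquad(\im z>0).
\]
Fix $I=[\xi_*+c_0,\xi^*-c_0]$, with $c_0>0$ so small that $I$ contains the $c_0$-neighborhood of $\{\xi_k:k\in B\}$. For a large constant $C_0$ let
\[
\mathcal S_t:=\{z:\re z\in I,\ t/C_0\le\im z\le C_0t\}.
\]
For a law $P$ let $T_sP$ be the law of $e^{-s/2}x+(1-e^{-s})^{1/2}g$, where $x\sim P$ and $g\sim N(0,1)$ are independent.

Our starting point is the following homogenization estimate. It is a version of results in \cite{BEYY,LSY,Bo} for the present model, and it is proved in Section 4.

\begin{proposition}\label{hom}
Let $t=n^{-\theta}$ with $0<\theta<1$. Let $X,\tilde X$ be admissible matrices, coupled in any way, each having i.i.d.\ coordinates, with absolutely continuous laws $P,\tilde P$. Put $D:=L-\tilde L$. There are deterministic points $z_k\in\mathcal S_t$ with $|z_k-\xi_k|\le Ct$, and versions $\lambda(t),\tilde\lambda(t)$ of the spectra associated with $T_tP,T_t\tilde P$, such that
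\begin{equation}\label{homF}
\lambda_k(t)-\tilde\lambda_k(t)=\frac{\im D(z_k)}{\pi m\varrho(\xi_k)}+O_\prec\big(n^{-1}(nt)^{-1/3}\big)\qquad(k\in B).
\end{equation}
The vector $\tilde\lambda(t)$ is a function of $\tilde X$ and of Brownian motions which are independent of all previously defined variables, and $\sum_k(\tilde\lambda_k(t)-\tilde\lambda_k)\prec\sqrt t$.
\end{proposition}

We will move from $Q$ to the normal law through laws with growing Gaussian components. Let $m_3$ be the third moment of $Q$. For $0<t<1$ let $Q_t^\circ$ be the mixture, with weights $1-t$ and $t$, of $Q$ and the two-point law with mean $0$, variance $1$ and third moment $m_3(e^{3t}-1+t)/t$. Put $Q_0^\circ:=Q$. All these laws are supported in a fixed interval $[-K+1,K-1]$, and
\[
Q_t:=T_{2t}Q_t^\circ
\]
has the same first three moments as $Q$.

We call two laws \emph{$\delta$-close} if the associated spectra can be coupled so that $\max_{k\in B}|\lambda_k-\tilde\lambda_k|\le\delta$ with probability $1-O(n^{-c})$. We will establish the following three statements.

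\begin{proposition}\label{micro}
For $t=n^{-0.77}$, the laws $Q$ and $Q_t$ are $C/(n\sqrt{\log n})$-close.
\end{proposition}

\begin{proposition}\label{meso}
Let $0<\theta\le0.77$, $t=n^{-\theta}$ and $\tau=n^{-0.95\theta}$. Then $Q_t$ and $Q_\tau$ are $n^{-1-c}$-close for some $c>0$.
\end{proposition}

\begin{proposition}\label{macro}
Let $t=n^{-\theta}$, where $\theta>0$ is below a suitable absolute constant. Then the spectrum associated with $Q_t$ can be coupled with $(\nu,\zeta)$ so that the left-hand side of \eqref{mainF} is at most $n^{-1-c}$ with probability $1-O(n^{-c})$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main} and Corollaries \ref{cor1} and \ref{cor2}]
Apply Proposition \ref{micro}, then Proposition \ref{meso} with $\theta=0.77\cdot0.95^j$ for $j=0,1,\dots$, and, after a bounded number of steps, Proposition \ref{macro}. Gluing these couplings gives the theorem.

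For Corollary \ref{cor1}, glue the couplings for $Q$ and $\tilde Q$ along $(\nu,\zeta)$. For Corollary \ref{cor2}, note that the correction in \eqref{mainF} is $O((1+|\zeta|)/n)$ and changes by $O_\prec(n^{-2})$ from $k$ to $k+1$. Also $\nu_k=\mu_k(1+S_\nu/m)$, where $S_\nu:=\sum_l\nu_l-m$ is centered, has bounded variance and is $O_\prec(1)$. Finally $\nu_{k+1}-\nu_k\prec1/n$ by \eqref{rig}.
\end{proof}

The proofs of the propositions use two lemmas. The first is the classical route to \textsc{Yurinskii}'s coupling \cite{Yu}; see \cite{BCCF} for its use with the maximum norm.

\begin{lemma}\label{strassen}
Let $Y,\tilde Y$ be random vectors in $\rr^M$, and let $W$ be independent of them. Suppose that $|\ee f(Y+W)-\ee f(\tilde Y+W)|\le\delta$ for all $\Lambda$-Lipschitz $f:\rr^M\to[0,1]$. Then for $w>0$ there is a coupling with
\[
\pp\big(\|Y-\tilde Y\|_\infty>\Lambda^{-1}+2w\big)\le\delta+2\pp(\|W\|_\infty>w).
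\]
\end{lemma}

\begin{proof}
Take $f=(1-\Lambda\operatorname{dist}(\cdot,A))_+$ for closed sets $A$, and apply Strassen's theorem \cite[Section 11.6]{Du} to $Y+W$ and $\tilde Y+W$.
\end{proof}

For $\tau\le n^{-c}$, a \emph{$\tau$-pair} consists of two laws $P,\tilde P$ of the form $T_sQ_t^\circ$, $0\le s,t\le2\tau$, with equal third moments. For such a pair and smooth $g$ with polynomially bounded derivatives, Taylor's formula gives
\begin{equation}\label{peano}
\int g\,d(P-\tilde P)=\int g^{(4)}(y)\psi(y)\,dy,\qquad\psi(y):=\frac16\int(x-y)_+^3\,d(P-\tilde P)(x).
\end{equation}
For $|y|\le K$ we have $|\psi(y)|\le C\tau$. Indeed, $(x-y)_+^3$ is of class $C^2$, so by Dynkin's formula its integrals against $P$ and $\tilde P$ are within $C\tau$ of its integral against $Q$. For $|y|>K$, Gaussian tail bounds give $|\psi(y)|\le C_p(n|y|)^{-p}$ for every $p$. (For $y<-K$, first replace $(x-y)_+^3$ by $(y-x)_+^3$.)

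\begin{lemma}\label{interp}
Let $(P,\tilde P)$ be a $\tau$-pair, and let $\ee_\vartheta$ refer to i.i.d.\ coordinates with law $\vartheta P+(1-\vartheta)\tilde P$. Let $Y$ be a smooth function of $X$ with values in $\rr^M$, $M\le n^2$. Suppose that $\|\partial_a^jY\|_\infty\le n^C$ for $1\le j\le5$ and that, for admissible $X$,
\[
\sup_{|h|\le n^{1/3}}\|\partial_a^5Y(X+he_a)\|_\infty\prec n^{-5/2},
\]
where $X+he_a$ has $x_a$ replaced by $x_a+h$. Let $F:\rr^M\to[0,1]$ be smooth and $\Lambda$-Lipschitz, $\Lambda\ge1$, with derivatives up to order four bounded by $n^C$. Put
\[
\Delta_a(h):=\sum_{j=1}^4\frac{h^j}{j!}\,\partial_a^jY(X),\qquad g_a(y):=F\big(Y(X)+\Delta_a(y-x_a)\big).
\]
Then
\[
|\ee_1F(Y)-\ee_0F(Y)|\le C\tau\sup_{\vartheta\in[0,1],\,|y|\le K}\ee_\vartheta\Big|\sum_ag_a^{(4)}(y)\Big|+C\Lambda n^{-2/5}.
\]
\end{lemma}

\begin{proof}
As in \cite{KY}, differentiate along the mixture:
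\[
\frac{d}{d\vartheta}\ee_\vartheta F(Y)=\ee_\vartheta\sum_a\int F\big(Y(X+(y-x_a)e_a)\big)\,d(P-\tilde P)(y).
\]
Replacing the integrand by $g_a(y)$ costs $O_\prec(\Lambda n^{-5/2})$ for each of the $O(n^2)$ coordinates. Now use \eqref{peano} and the bounds on $\psi$.
\end{proof}

We apply this to $F(y)=\ee_Wf(y+W)$, where $f:\rr^M\to[0,1]$ is $\Lambda$-Lipschitz and the $W_l$ are i.i.d.\ with a Gaussian component. Their density $p_W$ and the function $F$ are then entire. For $y\in\rr^M$ and $\Delta\in\mathbb C^M$,
\begin{equation}\label{ratio}
\partial_lF(y+\Delta)=\ee_W\big[\partial_lf(y+W)R(\Delta)\big],\qquad R(\Delta):=\prod_l\frac{p_W(W_l-\Delta_l)}{p_W(W_l)},
\end{equation}
and $\sum_l|\partial_lf|\le\Lambda$ almost everywhere.

\begin{proof}[Proof of Proposition \ref{micro}]
Let $\eps:=10^{-3}$, $p:=100$ and $\eta:=A/(n\sqrt{\log n})$, where the constant $A$ is chosen below. Let $\chi$ be a smooth nondecreasing function with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\sigma_1<\dots<\sigma_M$ be the points of $\eta\mathbb N$ with $\sigma_l^2\in I$, so that $M\le Cn\sqrt{\log n}$. With $s_k:=\sqrt{\lambda_k}$, put
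\begin{equation}\label{Ydef}
Y_l:=\sum_k\chi\big((s_k-\sigma_l)/\eta\big),\qquad1\le l\le M.
\end{equation}
If $\|Y-\tilde Y\|_\infty<1$, then $\#\{k:s_k\ge\sigma_l+\eta\}\le\#\{k:\tilde s_k>\sigma_l\}$ for all $l$, and likewise with $s$ and $\tilde s$ exchanged. Together with \eqref{rig} this gives $|s_k-\tilde s_k|\le2\eta$ for all $k\in B$. It therefore suffices to couple $Y$ and $\tilde Y$ within distance $\frac34$.

\smallskip
\emph{The noise.} Let $W_l:=U_l+g_l/\log n$, with all variables independent. Here $g_l\sim N(0,1)$, and $U_l$ has a fixed even density supported in $[-\frac18,\frac18]$ with finite Fisher information $J_0$. The event $\|W\|_\infty\le\frac14$ is overwhelming. By convexity, the Fisher information $J$ of $W_1$ is at most $J_0$. For $u\in\mathbb C^p$ let
\[
\Theta(u):=\ee\prod_{i=1}^p\frac{p_W(W_1-u_i)}{p_W(W_1)} .
\]
The $i$th factor equals $\ee[\exp(u_ig_1\log n-\frac12u_i^2\log^2n)\mid W_1]$. By the inequalities of H\"older and Jensen, $\Theta$ is entire and bounded by a constant for $\|u\|_\infty\le1/\log n$. It is even, and its Taylor polynomial of degree two is $1+J\sum_{i<j}u_iu_j$. Hence
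\begin{equation}\label{theta}
\log\Theta(u)=J\sum_{i<j}u_iu_j+O\big(\|u\|_\infty^4\log^4n\big)\qquad(\|u\|_\infty\le c/\log n).
\end{equation}

\smallskip
\emph{The displacement vectors.} The laws $Q,Q_t$ form a $t$-pair, and Lemma \ref{overlap} shows that Lemma \ref{interp} applies to $Y$. It also shows that the following event is overwhelming, uniformly in $\vartheta$. For all $a\ne a'$ and $1\le j\le4$,
\begin{gather*}
|x_a|\le K,\qquad\|\partial_a^jY\|_\infty\le n^{\eps-j/2},\qquad\|\partial_aY\|_2^2\le\|\chi'\|_\infty^2A^{-2}\log n+1,\\
|\langle\partial_aY,\partial_{a'}Y\rangle|\le n^{\eps-1/2},\qquad|\langle\partial_aY,\partial_{a'}^2Y\rangle|\le n^{\eps-1}.
\end{gather*}
Here $\langle\cdot,\cdot\rangle$ is the bilinear scalar product. Fix $X$ in this event and let $r:=n^{1/4-2\eps}$. For complex $|h|,|h'|\le2r$ and $a\ne a'$ we obtain
\begin{equation}\label{off}
\begin{gathered}
\|\Delta_a(h)\|_\infty\le Cn^{-1/4-\eps},\qquad\|\Delta_a'(h)\|_\infty\le Cn^{\eps-1/2},\\
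|\langle\Delta_a(h),\Delta_{a'}(h')\rangle|\le C\big(r^2n^{\eps-1/2}+r^3n^{\eps-1}+Mr^4n^{2\eps-2}\big)=o(1).
\end{gathered}
\end{equation}
If $A$ is large enough in terms of $K,J_0,\chi$, then for $|h|,|h'|\le2K+1$,
\begin{equation}\label{diag}
p^2J_0\,|\langle\Delta_a(h),\Delta_a(h')\rangle|\le\eps\log n+C .
\end{equation}
This is where the boundedness of $Q$ is essential.

\smallskip
\emph{The cancellation.} Let $f$ be $4$-Lipschitz and $|y|\le K$. By \eqref{ratio},
\[
\sum_ag_a^{(4)}(y)=\sum_l\ee_W\big[\partial_lf(Y+W)V_l\big],\qquad
V_l:=\sum_a\frac{d^3}{dh^3}\Big[\Delta_{a,l}'(h)R(\Delta_a(h))\Big]_{h=y-x_a}.
\]
The $V_l$ are real and $p$ is even, so
\begin{equation}\label{maxl}
\Big|\sum_ag_a^{(4)}(y)\Big|\le4\,\ee_W\max_l|V_l|\le4M^{1/p}\max_l(\ee_WV_l^p)^{1/p}.
\end{equation}
Expand $\ee_WV_l^p$ as a sum over tuples $(a_1,\dots,a_p)$. Each summand is the derivative $\partial_{h_1}^3\cdots\partial_{h_p}^3$, at $h_i=y-x_{a_i}$, of the entire function
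\begin{equation}\label{entire}
\prod_{i=1}^p\Delta_{a_i,l}'(h_i)\cdot\prod_{l'=1}^M\Theta\big(\Delta_{a_1,l'}(h_1),\dots,\Delta_{a_p,l'}(h_p)\big).
\end{equation}
Call $i$ \emph{single} if $a_i$ occurs only once in the tuple. Apply Cauchy's estimate with radius $r$ for the single indices and radius $1$ for the others. By \eqref{off}, the error terms from \eqref{theta} add up to $O(Mn^{-1-4\eps}\log^4n)=o(1)$. The pairs with $a_i\ne a_j$ also contribute $o(1)$ to the exponent, while the pairs with $a_i=a_j$ are covered by \eqref{diag}. Thus \eqref{entire} is at most $Cn^{\eps}n^{p(\eps-1/2)}$ on the polydisc.

There are at most $C(n^2)^{s+(p-s)/2}=Cn^{p+s}$ tuples with $s$ single indices. Therefore
\[
\ee_WV_l^p\le Cn^{\eps}n^{p(\eps-1/2)}\sum_{s=0}^pn^{p+s}r^{-3s}\le Cn^{p(3/4+8\eps)} .
\]
By \eqref{maxl} and Lemma \ref{interp},
\[
|\ee_1F(Y)-\ee_0F(Y)|\le Cn^{-0.77}M^{0.01}n^{0.758}+Cn^{-2/5}\le Cn^{-0.001}.
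\]
Lemma \ref{strassen}, with $\Lambda=4$ and $w=\frac14$, gives the required coupling.
\end{proof}

In the two remaining proofs we put $\eps:=\theta/1000$. We fix an $n^{-\eps}t$-net $z^{(1)},\dots,z^{(M)}$ of $\mathcal S_t$ with $M\le Cn^{\theta+2\eps}$. We take $\Lambda:=n^\eps$ and noise variables $W_l\sim N(0,n^{-2\eps})$.

\begin{proof}[Proof of Proposition \ref{meso}]
Let $P:=T_tQ_t^\circ$ and $\tilde P:=T_{2\tau-t}Q_\tau^\circ$. Both have third moment $e^{3t/2}m_3$. They form a $\tau$-pair of absolutely continuous laws with $T_tP=Q_t$ and $T_t\tilde P=Q_\tau$.

Let $Y_l:=\im L(z^{(l)})$. By \eqref{ll}, \eqref{Gbound} and \eqref{dL}, Lemma \ref{interp} applies, and
\[
\|\partial_aY\|_\infty\prec n^{\theta/2-1},\qquad\|\partial_a^jY\|_\infty\prec n^{-j/2}\quad(2\le j\le4).
\]
Let $r:=n^{-3\eps}\min(n^{1-\theta},n^{1/2-\theta/4})$. On an overwhelming event we have $|x_a|\le K$ and, for complex $|h|\le2r$,
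\[
\|\Delta_a(h)\|_\infty\le Cn^\eps\big(rn^{\theta/2-1}+r^2/n\big)\le Cn^{-\theta/2-2\eps},\qquad\|\Delta_a(h)\|_2\le Cn^{-\eps}.
\]
For Gaussian noise, $\ee_W|R(\Delta)|=\exp(\frac12n^{2\eps}\|\im\Delta\|_2^2)$. Integrating \eqref{ratio} along a segment therefore gives $|F(Y+\Delta_a(h))-F(Y)|\le Cn^{-\theta/2}$. By Cauchy's estimate, for $|y|\le K$,
\[
\sum_a|g_a^{(4)}(y)|\le Cn^{2-\theta/2}r^{-4}=Cn^{12\eps}\max(n^{7\theta/2-2},n^{\theta/2})\le Cn^{0.93\theta},
\]
because $7\theta/2-2\le0.91\theta$ for $\theta\le0.77$.

Since $\tau=n^{-0.95\theta}$, Lemmas \ref{interp} and \ref{strassen} give a coupling in which $|\im D(z^{(l)})|\le n^{-\eps/2}$ for all $l$, with probability $1-O(n^{-c})$. By \eqref{Dbound}, the bound $2n^{-\eps/2}$ then holds on all of $\mathcal S_t$, outside an event of negligible probability. Proposition \ref{hom} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{macro}]
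We write $O^*(\cdot)$ for $O_\prec(n^{C_1\theta}\,\cdot)$, where $C_1$ is an absolute constant. Let $P:=T_tQ_t^\circ$. Its fourth moment is $b_n=b+O(t)$, and we put $b_n^*:=(b_n-3)/\beta$.

Let $\Pi_1$ be the law of $(x,x^2-1)$ for $x\sim P$, and let $\Pi_0:=N(0,1)\otimes N(0,b_n-1)$. Let the pairs $(x_a,u_a)$ be i.i.d.\ with law $\vartheta\Pi_1+(1-\vartheta)\Pi_0$. Put $S:=\tr Z-m=\sum_a(x_a^2-1)/(\beta n)$, so that $S\prec1$. Define $Y=(Y_0,\dots,Y_M)$ by
\[
Y_0:=\frac1{\beta n}\sum_au_a,\qquad Y_l:=\im\Big[L+qS+\tfrac12\vartheta\gamma b_n^*q^2\Big](z^{(l)}).
\]
We claim that
\begin{equation}\label{claim}
\frac d{d\vartheta}\ee F(Y)=O^*(n^{-1/2}).
\end{equation}

Fix $a$, and let a superscript $\circ$ denote evaluation at $(x_a,u_a)=(0,0)$. We use the resolvent $G=G(\sqrt{z^{(l)}})$ and the matrix $E_a$ of Section 3. The traces of the powers of $G^\circ E_a$ are those of a $2\times2$ matrix. By \eqref{ll} and Lemma \ref{below}, its trace $\alpha_a$ is $O^*(n^{-1/2})$ and its determinant is $-q/\beta+O^*(n^{-1/2})$. Hence
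\begin{gather*}
\tr(G^\circ E_a)^2=2q/\beta+O^*(n^{-1/2}),\qquad\tr(G^\circ E_a)^3=3q\alpha_a/\beta+O^*(n^{-1}),\\
\tr(G^\circ E_a)^4=2q^2/\beta^2+O^*(n^{-1/2}).
\end{gather*}
Expand $L$ by means of \eqref{dL}. The leading part of the quadratic term is cancelled by $qS$, and we get
\[
Y_l-Y_l^\circ=\im\Big[\frac{x_a\alpha_a}{\sqrt n}+x_a^2\rho_a+\frac{x_a^3q\alpha_a}{\beta n^{3/2}}-\frac{x_a^4q^2}{2\beta^2n^2}\Big]+O^*(n^{-5/2}),
\]
where $\rho_a=O^*(n^{-3/2})$ does not depend on $(x_a,u_a)$. In particular $Y-Y^\circ=O^*(1/n)$.

Now expand $F$ to second order at $Y^\circ$. In the quadratic term we may replace the increments by $u_a/(\beta n)$ and $x_a\im\alpha_a/\sqrt n$, at a cost of $O^*(n^{-5/2})$. Integrate against $\Pi_1-\Pi_0$. The monomials $1,x,u,x^2,u^2$ give zero. After summation over $a$, the monomial $x^4$ gives
\[
-\tfrac12\gamma b_n^*\sum_{l\ge1}\im q(z^{(l)})^2\;\ee\,\partial_lF(Y)+O^*(n^{-1}),
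\]
which cancels the derivative of the explicit $\vartheta$ in $Y$.

The monomials $x^3$ and $xu$ give real or imaginary parts of $O(M)$ sums of the form $n^{-3/2}\sum_a\ee[F_1(Y^\circ)\alpha_a]$. Here $F_1$ is a bounded multiple of a first or second partial derivative of $F$. We have
\[
\tr GE_a=\alpha_a-x_an^{-1/2}\tr(G^\circ E_a)^2+O_\prec(1/n),
\]
and $x_a$ is centered and independent of $Y^\circ$ and $G^\circ$. Thus
\[
\ee[F_1(Y^\circ)\alpha_a]=\ee[F_1(Y)\tr GE_a]+O^*(1/n).
\]
Finally, $\sum_a\tr GE_a\prec n$, by \eqref{ll} for the constant unit vectors on the two blocks. This proves \eqref{claim}.

For $\vartheta=1$ we have $Y_0=S$. For $\vartheta=0$ the matrix, which we call $\tilde X$, is Gaussian, and $Y_0$ is independent of it with law $N(0,\gamma(b_n-1)/\beta)$. A deterministic multiple $\zeta$ of this variable has the variance required in Theorem \ref{main} and differs from it by $O_\prec(\sqrt t)$.

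Let $\theta$ be so small that $C_1\theta<\frac14$. By Lemma \ref{strassen} and \eqref{Dbound} there is a coupling such that, with probability $1-O(n^{-c})$,
\[
\im D(z)=-\im\big[q(z)(\zeta-\tilde S)+\tfrac12\gamma b^*q(z)^2\big]+O(n^{-c})\qquad(z\in\mathcal S_t).
\]
The function $q$ is Lipschitz near $I$, with boundary values
\[
q(\xi+i0)=\frac{\xi-1-\gamma}{2\gamma}-i\pi\xi\varrho(\xi).
\]
Proposition \ref{hom} therefore gives, with $\nu:=\tilde\lambda(t)$,
\[
\lambda_k(t)=\nu_k+\frac{\xi_k}m\Big(\zeta-\tilde S+\frac{b^*}2(\xi_k-1-\gamma)\Big)+O(n^{-1-c})\qquad(k\in B).
\]
By its last assertion, $\nu$ is independent of $\zeta$, and $\mu_k=\nu_k-\xi_k\tilde S/m+O_\prec(\sqrt t/n)$ for $k\in B$. This completes the proof.
\end{proof}

\section{Some bounds for resolvents}

Let
\[
H:=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad G(w):=(H-w)^{-1},\qquad E_a:=\sqrt n\,\partial_aH .
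\]
The Hermitian matrix $E_a$ has two nonzero entries, which are off-diagonal and of modulus $\beta^{-1/2}$. In this section $w$ satisfies $0<|\im w|\le c$, and $\re w$ lies in $(\sqrt{\xi_*},\sqrt{\xi^*})$ at a fixed distance from the endpoints. We quote the rigidity estimate \cite[Theorem 2.10]{BEKYY} and the anisotropic local law \cite[Theorem 3.6]{KY}.

\begin{proposition}
Let $X$ be admissible. Then
\begin{equation}\label{rig}
\lambda_k-\xi_k\prec n^{-2/3}\min(k,m+1-k)^{-1/3}\qquad(1\le k\le m).
\end{equation}
For fixed $\eps>0$, $\im w\ge n^{-1+\eps}$ and deterministic unit vectors $e,e'$,
\begin{equation}\label{ll}
e^*\big(G(w)-\operatorname{diag}(M_1I_n,M_2I_m)\big)e'\prec(n\im w)^{-1/2},
\end{equation}
where $M_1(w),M_2(w)$ are bounded deterministic scalars with $M_1M_2=q(w^2)$.
\end{proposition}

The next lemma is standard.

\begin{lemma}\label{below}
For admissible $X$, simultaneously for all $w$ and all matrices obtained by changing one coordinate by at most $n^{1/3}$,
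\begin{equation}\label{Gbound}
\max_{x,y}|G_{xy}(w)|\prec1+(n|\im w|)^{-1}.
\end{equation}
The entrywise version of \eqref{ll} persists if one coordinate is set to zero.
\end{lemma}

\begin{proof}
For $\im w\ge n^{-1+\eps}$ the entries of $G$ are bounded on an overwhelming event, by \eqref{ll} and a net in $w$. By the resolvent identity, changing a coordinate by $h$ changes them by $O(|h|/\sqrt n)$. The Ward identity gives $|\partial_wG_{xy}|\le\max_{x,y}|G_{xy}|/\im w$, so that $\im w\cdot\max_{x,y}|G_{xy}|$ is nondecreasing in $\im w$. This covers smaller $\im w$. The lower half-plane follows by conjugation.
\end{proof}

Since $\det(H-\sqrt z)$ is a deterministic multiple of $\det(Z-z)$,
\begin{equation}\label{dL}
\partial_a^jL(z)=(-1)^{j-1}(j-1)!\,n^{-j/2}\tr\big(G(\sqrt z)E_a\big)^j .
\end{equation}
For two admissible matrices, $\re z$ in the bulk and $n^{-1+\eps}\le\im z\le1$, summing \eqref{rig} gives
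\begin{equation}\label{Dbound}
(L-\tilde L)(z)\prec1,\qquad\partial_z(L-\tilde L)(z)\prec1/\im z .
\end{equation}

We now prove the almost orthogonality used in Proposition \ref{micro}.

\begin{lemma}\label{overlap}
Let $Y$ be given by \eqref{Ydef}. For admissible $X$, the partial derivatives of $Y_l$ of order $1\le j\le5$ are bounded by $n^C$. They are $O_\prec(n^{-j/2})$, also after a change of one coordinate by at most $n^{1/3}$. If the coordinates are i.i.d., then for $a\ne a'$,
\begin{gather*}
\langle\partial_aY,\partial_{a'}Y\rangle\prec n^{-1/2},\qquad\langle\partial_aY,\partial_{a'}^2Y\rangle\prec n^{-1},\\
\|\partial_aY\|_2^2\le\|\chi'\|_\infty^2(n\eta)^{-2}+O_\prec(n^{-1/2}).
\end{gather*}
\end{lemma}

\begin{proof}
We have $Y_l=\tr\chi_l(H)$ with $\chi_l(s):=\chi((s-\sigma_l)/\eta)$. By the Helffer--Sj\"ostrand formula, $\chi_l'(H)=\int G(w)\omega_l(w)\,d^2w$. Here $\omega_l$ is supported in $|w-\sigma_l|\le2\eta$ and satisfies $|\omega_l(w)|\le C\eta^{-2}(|\im w|/\eta)^{10}$. Thus
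\[
\partial_aY_l=n^{-1/2}\int\tr\big(G(w)E_a\big)\,\omega_l(w)\,d^2w .
\]
Each further derivative produces a factor $n^{-1/2}$ and one more entry of $G$. On the support of $\omega_l$ these entries are $O_\prec(\eta/|\im w|)$, by \eqref{Gbound}. This proves the bounds on the derivatives.

\smallskip
\emph{Concentration in one row.} For any $a,a'$, let $\Phi$ be $\langle\partial_aY,\partial_{a'}Y\rangle$ or $\sqrt n\,\langle\partial_aY,\partial_{a'}^2Y\rangle$. Since $M\prec n$, we have $\partial_d^j\Phi\prec n^{-j/2}$ for $j\le3$ and every coordinate $d$. We claim that for every row $i$,
\begin{equation}\label{rowgrad}
\sum_{d\text{ in row }i}|\partial_d\Phi|^2\prec1/n .
\end{equation}
Let $d$ belong to the entry $(i,j)$, where $j$ is regarded as an index of the second block of $H$. Then $\partial_dG_{xy}$ is a linear combination of $n^{-1/2}G_{xi}G_{jy}$ and $n^{-1/2}G_{xj}G_{iy}$. So, as a function of $j$, the derivative $\partial_d\Phi$ is a sum of boundedly many terms $n^{-3/2}\Gamma_{jy}$ or $n^{-3/2}\Gamma_{xj}$, with
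\[
\Gamma=\sum_l\int c_l(w)G(w)\omega_l(w)\,d^2w,\qquad c_l(w)\prec(\eta/|\im w|)^2 .
\]
The indices $x,y$ and the scalars $c_l(w)$ do not depend on $j$. By the spectral theorem,
\[
\|\Gamma\|\le\sup_{s\in\rr}\sum_l\int\frac{|c_l\omega_l|}{|s-w|}\,d^2w\prec\sup_{s\in\rr}\sum_l\frac1{\eta+|s-\sigma_l|}\prec n .
\]
This gives \eqref{rowgrad}.

Let $\ee_i$ be the expectation over row $i$, and let $\Phi^{(d)}$ be obtained from $\Phi$ by resampling $x_d$. The moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM}, applied conditionally on the other rows, yields
\[
\|\Phi-\ee_i\Phi\|_{L^p}\le C_p\Big\|\Big(\sum_{d\text{ in row }i}(\Phi-\Phi^{(d)})^2\Big)^{1/2}\Big\|_{L^p}\qquad(p\ge2).
\]
Since $\Phi-\Phi^{(d)}\prec|\partial_d\Phi|+1/n$, we obtain $\Phi-\ee_i\Phi\prec n^{-1/2}$. The same holds for the expectation over two rows, and for columns in place of rows.

\smallskip
\emph{The case $a\ne a'$.} Suppose that $a$ lies in row $i$ and $a'$ does not. Replace the coordinates of row $i$ one by one by normal variables. The intermediate matrices are admissible and two moments agree, so $\ee_i\Phi$ changes by $O_\prec(n\cdot n^{-3/2})$. For a Gaussian row the expectation vanishes, since $\Phi$ changes sign when row $i$ does. Hence $\Phi\prec n^{-1/2}$.

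If $a,a'$ lie in different columns, argue with the column of $a$. If they are the two coordinates of one complex entry, then the first choice of $\Phi$ changes sign when the row is multiplied by $\sqrt{-1}$, and the second when it is multiplied by $-1$. Both operations preserve the law of a Gaussian row, so the same argument applies.

\smallskip
\emph{The case $a=a'$.} Exchanging two rows preserves the law of $X$. So if $a_1,a_2$ correspond under this exchange, then $\|\partial_{a_1}Y\|_2^2$ and $\|\partial_{a_2}Y\|_2^2$ have the same expectation over these two rows. They therefore differ by $O_\prec(n^{-1/2})$, and the same holds for columns. Consequently
\[
\|\partial_aY\|_2^2\le\frac1{nm}\sum_d\|\partial_dY\|_2^2+O_\prec(n^{-1/2}).
\]
Finally, $\sum_d(\partial_dY_l)^2=(\beta n)^{-1}\sum_k\chi_l'(s_k)^2$ and $\sum_l\chi_l'(s)^2\le\|\chi'\|_\infty^2\eta^{-2}$.
\end{proof}

\section{Some bounds for Dyson Brownian motion}

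In this section we prove Proposition \ref{hom}. The coupling by common Brownian motions is due to \cite{BEYY}, and the use of characteristics follows \cite{Bo}. Weights which move with the particles, and the relaxation towards a local average, go back to \textsc{Bourgade} and \textsc{Yau} \cite{BY}.

\begin{proof}[Proof of Proposition \ref{hom}]
Let the coordinates perform independent Ornstein--Uhlenbeck processes. By \cite{Br,KO}, the singular values $s_k=\sqrt{\lambda_k}$ stay positive and distinct, and they solve
\begin{equation}\label{sde}
ds_k=\frac{dB_k}{\sqrt{\beta n}}+\Big[\frac1{2n}\sum_{l\ne k}\Big(\frac1{s_k-s_l}+\frac1{s_k+s_l}\Big)+\frac{n-m+1-1/\beta}{2ns_k}-\frac{s_k}2\Big]du .
\end{equation}
The coefficients are locally Lipschitz on $\{0<s_1<\dots<s_m\}$, so there is a unique strong solution. Let $s(u),\tilde s(u)$ be the solutions started from the singular values of $X/\sqrt n$ and $\tilde X/\sqrt n$, driven by the same Brownian motions. These are taken independent of all previous variables.

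Each process separately has the law of the singular values of a matrix process. By a union bound over a fine grid of times and Weyl's inequality, \eqref{rig} holds for both, simultaneously for all $u\le t$. The sum $\sum_k\tilde\lambda_k(u)$ has drift $m-\sum_k\tilde\lambda_k(u)\prec1$ and quadratic variation $O_\prec(u)$. This gives the last assertion of the proposition.

\smallskip
\emph{Transport along characteristics.} Let $g:=-\partial_zL/n$. By It\^o's formula,
\begin{multline*}
dL(z)=\frac2{\sqrt{\beta n}}\sum_k\frac{s_k\,dB_k}{\lambda_k-z}\\
+\Big[n\big((1-\gamma-z)g-zg^2-\gamma\big)+\frac{1-2/\beta}n\sum_k\frac{\lambda_k}{(\lambda_k-z)^2}\Big]du .
\end{multline*}
Put
\[
v(z):=z+\gamma-1+2\gamma z\int\frac{\varrho(\xi)\,d\xi}{\xi-z}=\sqrt{(z-\xi_*)(z-\xi^*)} .
\]
In the upper half-plane near the bulk, $v$ is Lipschitz and $\im v\asymp1$. Let $D_u$ be the difference $L-\tilde L$ at time $u$. Let $\re z$ be in the bulk and $n^{-1+c}\le\im z\le Ct$. By \eqref{rig} and \eqref{Dbound}, the drift of $D_u(z)$ is
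\[
\big(z+\gamma-1+z(g+\tilde g)\big)\partial_zD_u+O_\prec\Big(\frac1{n(\im z)^2}\Big)=v\,\partial_zD_u+O_\prec\Big(\frac1{n(\im z)^2}\Big).
\]
Its quadratic variation grows at the rate $O_\prec(n^{-2}(\im z)^{-3})$, because the two processes have the same noise. Let $\Phi_u$ be the flow of $\dot z=v(z)$. Integrating along $u'\mapsto\Phi_{u-u'}(z)$ and using the Burkholder--Davis--Gundy inequality, we get
\begin{equation}\label{char}
D_u(z)=D_0(\Phi_u(z))+O_\prec\big(1/(n\im z)\big)\qquad(u\le t).
\end{equation}

\smallskip
\emph{Local averages.} Fix $k_0\in B$ and put
\[
\omega:=(nt)^{-1/3},\qquad\ell:=\omega t,\qquad y:=\omega^2t,\qquad z_{k_0}:=\Phi_t(\xi_{k_0}+iy).
\]
Then $1/(ny)=y/\ell=\ell/t=\omega$, and $z_{k_0}$ has the properties stated in the proposition. Let
\[
\delta_k(u):=s_k(u)-\tilde s_k(u)-\frac{\im D_0(z_{k_0})}{2\pi m\sqrt{\xi_{k_0}}\,\varrho(\xi_{k_0})} .
\]
The subtracted constant is $O_\prec(1/n)$, so \eqref{homF} follows once we show that $\delta_{k_0}(t)\prec\omega/n$.

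Write $k\sim l$ if $|k-l|\le n\ell$, and let $\mathcal W:=\{k:|k-k_0|\le n\ell\log^2n\}$. For $k\in\mathcal W$, let $(p_{kl})_{l\sim k}$ be the probability vector proportional to $y/((\xi_l-\xi_k)^2+y^2)$. Its normalizing constant is $\pi m\varrho(\xi_{k_0})(1+O_\prec(\omega))$. By Taylor expansion and \eqref{rig},
\[
\im D_u(\xi_k+iy)=2\sqrt{\xi_{k_0}}\sum_{l\sim k}\frac{y\,(s_l-\tilde s_l)}{(\xi_l-\xi_k)^2+y^2}+O_\prec\Big(\frac1{ny}+\frac y\ell+\ell\Big).
\]
For $u\in[t-\ell,t]$, the left-hand side is $\im D_0(z_{k_0})+O_\prec(1/(ny)+\ell/t)$, by \eqref{char} and \eqref{Dbound}. Hence
\begin{equation}\label{avg}
\bar\delta_k(u):=\sum_{l\sim k}p_{kl}\delta_l(u)\prec\omega/n\qquad(k\in\mathcal W,\ t-\ell\le u\le t).
\end{equation}

\smallskip
\emph{From averages to single eigenvalues.} Let $\eps>0$ be small. Let $T$ be the first time at which \eqref{rig}, with the factor $n^\eps$, fails for one of the two processes. Then $\{T>t\}$ is overwhelming, and we work before time $T$.

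Put $w_k:=(s_k+\tilde s_k)/2$ and $c_{kl}:=[2n(s_k-s_l)(\tilde s_k-\tilde s_l)]^{-1}>0$ for $k\ne l$, and $c_{kk}:=0$. By \eqref{sde},
\[
\dot\delta_k=\sum_{l\sim k}c_{kl}(\delta_l-\delta_k)+f_k,\qquad
dw_k=\frac{dB_k}{\sqrt{\beta n}}+\Big[\sum_{l\sim k}c_{kl}(w_k-w_l)+h_k\Big]du .
\]
Here $f_k$ and $h_k$ collect the pairs $l\not\sim k$ and the nonsingular terms. By rigidity they are $O(n)$ for all $k$, while $f_k\prec1/(n\ell)$ and $|h_k|\le C\log n$ for $k\in\mathcal W$.

For a large even integer $p$, let
\[
\varphi(w):=e^{-(\log n)^{3/2}}+\frac1{\cosh\big((w-\sqrt{\xi_{k_0}})/\ell\big)},\qquad\mathcal E:=\sum_k\varphi_k\delta_k^p,
\]
where $\varphi_k,\varphi_k',\varphi_k''$ denote values at $w_k$. Define
\[
\Psi(x',x):=x'^p-x^p-px^{p-1}(x'-x),\qquad\mathcal D:=\sum_k\sum_{l\sim k}\varphi_kc_{kl}\Psi(\delta_l,\delta_k).
\]
The function $\Psi$ is convex in $x'$. It is at least $c_px^{p-2}(x'-x)^2$, and also at least $\frac12x^p-C_px'^p$. By It\^o's formula and the symmetry of $c_{kl}$, the drift of $\mathcal E$ equals
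\begin{multline}\label{drift}
-\mathcal D+\sum_k\sum_{l\sim k}\delta_k^pc_{kl}\big[\varphi_l-\varphi_k-\varphi_k'(w_l-w_k)\big]\\
+\sum_k\Big[p\varphi_k\delta_k^{p-1}f_k+\delta_k^p\Big(\varphi_k'h_k+\frac{\varphi_k''}{2\beta n}\Big)\Big].
\end{multline}

For $k\in\mathcal W$ the first square bracket is at most $C\varphi_k(w_l-w_k)^2/\ell^2$. For $k\notin\mathcal W$ it is at most $n^{-1}\varphi_k(w_l-w_k)^2$, because of the constant term in $\varphi$. Moreover,
\[
c_{kl}(w_l-w_k)^2=\frac1{2n}+\frac14c_{kl}(\delta_l-\delta_k)^2\qquad(k\ne l).
\]
We have $\delta_k=o(\ell)$ on $\mathcal W$ and $|\delta_k|\le1$ everywhere. The first lower bound on $\Psi$ thus shows that the double sum in \eqref{drift} is at most $\frac12\mathcal D+C\mathcal E/\ell$.

For $k\in\mathcal W$ and $l\sim k$, $l\ne k$, rigidity gives $c_{kl}\ge c\,p_{kl}/y$. By Jensen's inequality and the second lower bound on $\Psi$,
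\[
\mathcal D\ge\frac cy\sum_{k\in\mathcal W}\varphi_k\big(\tfrac12\delta_k^p-C_p\bar\delta_k^p\big).
\]
The indices $k\notin\mathcal W$ contribute less than any power of $n$ to $\mathcal E$ and to the last sum in \eqref{drift}. Using Young's inequality for the terms with $f_k$, and $(\log n)/\ell=o(1/y)$, we conclude that \eqref{drift} is at most
\[
-\frac cy\,\mathcal E+\frac Cy\sum_{k\in\mathcal W}\big(\bar\delta_k^p+(yf_k)^p\big)+n^{-3p}.
\]

We have $yf_k\prec\omega/n$ on $\mathcal W$, and $\mathcal E\le Cn$ before time $T$. Multiply $\mathcal E$ by $e^{c(u-t)/y}$, integrate from $t-\ell$ to $\min(t,T)$ on the event $\{T>t-\ell\}$, and take expectations. In view of \eqref{avg},
\[
\ee\big[\mathcal E(t);\,T>t\big]\le Cn\,e^{-c/\omega}+Cn^2(\omega/n)^p .
\]
On $\{T>t\}$ we have $\varphi_{k_0}\ge\frac12$. As $p$ is arbitrary, Markov's inequality gives $\delta_{k_0}(t)\prec\omega/n$.
\end{proof}

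\begin{thebibliography}{BEKYY}

\bibitem[BCCF]{BCCF} Belloni, A.; Chernozhukov, V.; Chetverikov, D.; Fern\'andez-Val, I. (2019): Conditional quantile processes based on series or many regressors. \emph{J. Econometrics}, \textbf{213}.

\bibitem[BP]{BP} Ben Arous, G.; P\'ech\'e, S. (2005): Universality of local eigenvalue statistics for some sample covariance matrices. \emph{Comm. Pure Appl. Math.}, \textbf{58}.

\bibitem[BEKYY]{BEKYY} Bloemendal, A.; Erd\H{o}s, L.; Knowles, A.; Yau, H.-T.; Yin, J. (2014): Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.}, \textbf{19}.

\bibitem[BBLM]{BBLM} Boucheron, S.; Bousquet, O.; Lugosi, G.; Massart, P. (2005): Moment inequalities for functions of independent random variables. \emph{Ann. Probab.}, \textbf{33}.

\bibitem[Bo]{Bo} Bourgade, P. (2022): Extreme gaps between eigenvalues of Wigner matrices. \emph{J. Eur. Math. Soc.}, \textbf{24}.

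\bibitem[BEYY]{BEYY} Bourgade, P.; Erd\H{o}s, L.; Yau, H.-T.; Yin, J. (2016): Fixed energy universality for generalized Wigner matrices. \emph{Comm. Pure Appl. Math.}, \textbf{69}.

\bibitem[BLZ]{BLZ} Bourgade, P.; Lopatto, P.; Zeitouni, O. (2025): Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices. \emph{Geom. Funct. Anal.}, \textbf{35}.

\bibitem[BY]{BY} Bourgade, P.; Yau, H.-T. (2017): The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.}, \textbf{350}.

\bibitem[Br]{Br} Bru, M.-F. (1991): Wishart processes. \emph{J. Theoret. Probab.}, \textbf{4}.

\bibitem[Du]{Du} Dudley, R.M. (2002): \emph{Real Analysis and Probability.} Cambridge University Press.

\bibitem[ESYY]{ESYY} Erd\H{o}s, L.; Schlein, B.; Yau, H.-T.; Yin, J. (2012): The local relaxation flow approach to universality of the local statistics for random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{48}.

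\bibitem[KY]{KY} Knowles, A.; Yin, J. (2017): Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields}, \textbf{169}.

\bibitem[KO]{KO} K\"onig, W.; O'Connell, N. (2001): Eigenvalues of the Laguerre process as non-colliding squared Bessel processes. \emph{Electron. Comm. Probab.}, \textbf{6}.

\bibitem[K\"o]{Ko} K\"osters, H. (2009): Characteristic polynomials of sample covariance matrices: the non-square case. arXiv:0912.2956.

\bibitem[LLM]{LLM} Landon, B.; Lopatto, P.; Marcinek, J. (2020): Comparison theorem for some extremal eigenvalue statistics. \emph{Ann. Probab.}, \textbf{48}.

\bibitem[LSY]{LSY} Landon, B.; Sosoe, P.; Yau, H.-T. (2019): Fixed energy universality of Dyson Brownian motion. \emph{Adv. Math.}, \textbf{346}.

\bibitem[LP]{LP} Lytova, A.; Pastur, L. (2009): Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.}, \textbf{37}.

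\bibitem[PY]{PY} Pillai, N.S.; Yin, J. (2014): Universality of covariance matrices. \emph{Ann. Appl. Probab.}, \textbf{24}.

\bibitem[Sh]{Sh} Shcherbina, T. (2011): On the correlation functions of the characteristic polynomials of the Hermitian sample covariance ensemble. arXiv:1105.3051.

\bibitem[TV1]{TV1} Tao, T.; Vu, V. (2012): Random covariance matrices: universality of local statistics of eigenvalues. \emph{Ann. Probab.}, \textbf{40}.

\bibitem[TV2]{TV2} Tao, T.; Vu, V. (2011): Random matrices: localization of the eigenvalues and the necessity of four moments. \emph{Acta Math. Vietnam.}, \textbf{36}.

\bibitem[Yu]{Yu} Yurinskii, V.V. (1977): On the error of the Gaussian approximation for convolutions. \emph{Theory Probab. Appl.}, \textbf{22}.

\end{thebibliography}
\end{document}
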